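# Linear-Time Equivalence of Branching Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A labelled multi-type branching process generates a random infinite tree. It thereby assigns to each LTL formula the probability that all branches satisfy the formula. We ask when two branching processes assign the same probabilities. This problem is PSPACE-complete for transition systems and in P for Markov chains, the two models that branching processes generalize. Our main result is that for branching processes it is decidable and ACKERMANN-complete, already with two labels. It becomes undecidable if one compares only formulas without the next operator, or only which formulas hold almost surely. The first variant is again ACKERMANN-complete for safety formulas, and for divergence-free processes. The second is coNP-complete when the labels are the types themselves.

## 1 Introduction

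In verification, one model may be replaced by another if no specification tells them apart. For finite transition systems and linear temporal logic (LTL), this relation is trace equivalence, which is PSPACE-complete [KS90]. For labelled Markov chains one requires that every formula have the same probability in both models, and this can be checked in polynomial time [Tze92].

*Branching processes (BPs)* subsume both models. A BP grows a tree by expanding each node, independently of the others, with a random rule for the type of that node. A transition system has one rule per type, and a Markov chain has one child per rule. The probability of an LTL formula is the probability that it holds on *all* branches of the tree [CDK12]. Kiefer, Semukhin and Widdershoven [KSW21] showed that deciding whether this probability is $1$ is PSPACE-complete, just as in the two special cases.

In this paper we study the equivalence that this semantics induces. Consider the following rules, where $A$ has label $a$, type $B$ has label $b$, and the other types have label $c$:

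$$
\begin{array}{llll}
X\overset{1}{\hookrightarrow}YY & Y\overset{1/2}{\hookrightarrow}A & Y\overset{1/2}{\hookrightarrow}B & \\
X'\overset{1}{\hookrightarrow}Y' & Y'\overset{1/4}{\hookrightarrow}A & Y'\overset{1/4}{\hookrightarrow}B & Y'\overset{1/2}{\hookrightarrow}AB\\
A\overset{1}{\hookrightarrow}A & B\overset{1}{\hookrightarrow}B & &
\end{array}
$$

From either $X$ or $X'$, the set of label sequences of the branches is $\{cca^\omega\}$, $\{ccb^\omega\}$ or their union, with probabilities $\frac14,\frac14,\frac12$. So $X$ and $X'$ are equivalent. Replacing $A\hookrightarrow A$ by $A\hookrightarrow AA$ changes nothing, because LTL cannot count branches. Replacing $X\hookrightarrow YY$ by $X\hookrightarrow Y$ raises the probability of $\mathsf F a$ from $\frac14$ to $\frac12$.

We show that LTL equivalence of BPs is decidable but not primitive recursive: it is ACKERMANN-complete (Theorem 9). So combining the two kinds of branching, which costs nothing in almost-sure model checking, is very expensive in equivalence checking.

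We also consider two standard coarsenings. The first drops the next operator, so that steps that do not change the label become invisible. This *next-free* equivalence is undecidable (Theorem 14). It is ACKERMANN-complete if only safety formulas are compared, or if almost surely no branch keeps one label forever (Theorem 10).

The second coarsening asks only whether the same formulas hold *almost surely*. This is undecidable as well (Theorem 14). In the setting of [KSW21], where formulas speak directly about types, we characterize this equivalence and show that it is coNP-complete (Theorems 17 and 18). It was observed in [CDK12, KSW21] that almost-sure properties of a BP depend on its numerical probabilities. The characterization rests on a partial converse. In a supercritical component with a cycle along which the expected population shrinks, the almost-sure formulas determine the expected growth along *every* cycle exactly (Lemma 16).

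**Remark 1.** It may seem odd that the finest of these equivalences is the decidable one. The probabilities of all formulas are determined by those of bounded-depth formulas, and comparing the latter amounts to checking polynomial *identities*. Almost-sure satisfaction depends on whether certain growth rates exceed $1$. Comparing it across all formulas amounts to checking infinitely many *inequalities*.

**Related work.** Model checking BPs was introduced by Chen, Dräger and Kiefer [CDK12] and developed for LTL in [KSW21]. Neither paper considers equivalence. For Markov decision processes, where a scheduler resolves the nondeterminism, trace refinement is undecidable [FKS20].

The closest work is that of Ong, Ma and Kozen [OMK25], whose automata with probability and angelic nondeterminism are essentially BPs that emit finite words. Their semantics is a distribution over *multisets* of words, and cycles of silent steps are excluded. Ong and Kozen [OK25] decide the resulting equivalence using polynomial ideals. Counting multiplicities separates trace-equivalent transition systems, so it gives a different relation. Here the observable object is a random *set* of traces, and our lower bound depends on this.

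Our techniques build on the "Hilbert method". Seidl, Maneth and Kemper [SMK18] decide identities for polynomial recurrences over trees by a pair of semi-algorithms. Combined with Lemma 3, their method would give bare decidability of LTL equivalence. It does not cover the next-free case, where the recurrences are not polynomial. Benedikt, Duff, Sharad and Worrell [BDSW17] proved Ackermannian upper and lower bounds for zeroness of polynomial automata on words, and we reuse their encoding of reset counters. Bounding chains of zero sets by counting pieces of each dimension follows Novikov and Yakovenko [NY99]. The length bound for controlled sequences is of a standard kind [FFSS11].

## 2 Preliminaries

**Branching processes.** A *(labelled) BP* is a tuple $\mathcal B=(\Gamma,\hookrightarrow,\mathit{Prob},X_0,\ell)$. Here $\Gamma$ is a finite set of types, $X_0\in\Gamma$ is the start type, and $\ell:\Gamma\to\Sigma$ is a labelling by a finite alphabet. Each type $X$ has finitely many rules $X\overset{p}{\hookrightarrow}X_1\cdots X_k$ with $k\ge1$. Their probabilities $p$ are positive rationals that sum to $1$. The types $X_i$ are *successors* of $X$.

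A random *$X$-tree* has a root of type $X$, and each node independently draws a rule of its type to obtain its children. A *trace* is the label sequence of an infinite branch. For Borel $L\subseteq\Sigma^\omega$, let $\mathbb P_X(L)$ be the probability that all traces of an $X$-tree are in $L$. This event is coanalytic, hence measurable in the completed probability space. Put $\mathbb P_{\mathcal B}:=\mathbb P_{X_0}$.

We use the classical fact that a Galton–Watson process survives with positive probability if and only if its mean offspring number exceeds $1$ or its offspring number is constantly $1$ [Har63].

**Formulas and stuttering.** The atomic propositions of LTL are the letters of $\Sigma$, and we identify a formula with its language. A *safety* formula is one whose language is topologically closed. A formula is *next-free* if it does not use $\mathsf X$. The truth of a next-free formula is unaffected by changing the lengths of finite blocks of equal letters [Lam83]. Write $\natural(u)$ for the word obtained from $u$ by collapsing each maximal such block to one letter. A BP is *divergence-free* if almost surely no trace is eventually constant.

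**Problems.** Two BPs $\mathcal B,\mathcal B'$ over $\Sigma$ are *LTL equivalent* if $\mathbb P_{\mathcal B}(\varphi)=\mathbb P_{\mathcal B'}(\varphi)$ for all LTL formulas $\varphi$. *Next-free equivalence* and *next-free safety equivalence* restrict $\varphi$ accordingly. The BPs are *almost-sure equivalent* if the same LTL formulas have probability $1$, and *null equivalent* if the same LTL formulas have probability $0$. *Refinement* asks whether $\mathbb P_{\mathcal B}(\varphi)\ge\mathbb P_{\mathcal B'}(\varphi)$ for all LTL formulas. Table 1 summarizes the results.

| Problem | General BPs | Restricted BPs |
|---|---|---|
| LTL equivalence | ACKERMANN (Thm. 9) | |
| next-free safety equivalence | ACKERMANN (Thm. 10) | |
| next-free equivalence | undecidable (Thm. 14) | divergence-free: ACKERMANN (Thm. 10) |
| almost-sure equivalence | undecidable (Thm. 14) | visible types: coNP (Thm. 18) |
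| null equivalence | undecidable (Thm. 14) | |
| refinement | undecidable (Thm. 12) | |

*Table 1. Overview. Each decidable problem is complete for the class shown.*

**Complexity classes.** Let $F_0(x)=x+1$, let $F_{d+1}(x)=F_d^{x+1}(x)$ (the $(x+1)$-fold iterate), and let $F_\omega(x)=F_{x+1}(x)$. Every primitive recursive function is bounded on the positive integers by some $F_d$. ACKERMANN is the class of problems decidable in time $F_\omega(r(n))$ for some primitive recursive $r$. Allowing time elementary in such a bound gives the same class. Hardness refers to primitive recursive reductions; see [Sch16].

**Probabilistic automata.** A probabilistic automaton $\mathcal P$ has an initial state $q_0$, a set of accepting states, and a rational stochastic matrix $T_a$ for each input letter $a$. Let $\mathcal P(w)$ be the probability that it accepts $w$. It is undecidable whether $\mathcal P(w)\le\frac12$ for all $w$, and also whether $\mathcal P(w)>\frac12$ for all $w$ [Paz71, GO10].

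**Semialgebraic sets.** A subset of $\mathbb R^n$ has *complexity at most $s$* if $n\le s$ and the set is defined by a first-order formula of length at most $s$ over the ordered field of reals. Variables and arbitrary real constants count as single symbols. The complexity of a function is that of its graph. A *cell* is a nonempty, connected, semialgebraic, real-analytic submanifold of $\mathbb R^n$.

**Lemma 2.** *There is a primitive recursive function $\beta$ such that every set of complexity at most $s$ is a union of at most $\beta(s)$ cells of complexity at most $\beta(s)$.*

*Proof.* Eliminate quantifiers, treating the constants as free variables, and take a cylindrical algebraic decomposition [BPR06, Chapters 5 and 11]. The number and degrees of the polynomials involved are elementary in $s$, whatever the constants are. Over each base cell the root functions have constant multiplicity. So they are simple roots of a derivative, and are analytic by the implicit function theorem. ∎

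## 3 Basic Results

We first reduce the quantitative equivalences to properties given by finitely many forbidden words. The first lemma is an instance of the fact that a random closed set is determined by its avoidance probabilities [Mol05].

**Lemma 3.** *The following statements are equivalent:*

1. *$\mathcal B$ and $\mathcal B'$ are LTL equivalent.*
2. *For every finite $U\subseteq\Sigma^+$, the probability that no trace has a prefix in $U$ is the same in $\mathcal B$ and $\mathcal B'$.*
3. *$\mathbb P_{\mathcal B}(L)=\mathbb P_{\mathcal B'}(L)$ for all Borel $L$.*

*Proof.* Only (2)⇒(3) needs an argument. Let $\mathit{Pre}\subseteq\Sigma^+$ be the random set of nonempty prefixes of traces. The conditions $\mathit{Pre}\cap U=\emptyset$ are closed under intersection and generate the Borel σ-algebra of $2^{\Sigma^+}$. So $\mathit{Pre}$ has the same law in both BPs. By König's lemma, a word is a trace if and only if all its nonempty prefixes are in $\mathit{Pre}$. Hence "all traces are in $L$" is a coanalytic condition on $\mathit{Pre}$ that does not depend on the BP. ∎

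For a tree $t$ let $W(t):=\{\natural(u)\mid u\text{ is a nonempty prefix of a trace of }t\}$. A *test* is a finite set $U\subseteq\Sigma^+$, and $t$ *passes* $U$ if $W(t)\cap U=\emptyset$. Two BPs *agree on* $U$ if their trees pass $U$ with the same probability.

**Lemma 4.** *Two BPs are next-free safety equivalent if and only if they agree on all tests. If both are divergence-free, this holds if and only if they are next-free equivalent.*

*Proof.* For words without adjacent equal letters define $\chi_a:=a$ and $\chi_{au}:=a\wedge(a\,\mathsf U\,\chi_u)$. Then $\chi_u$ says that some prefix collapses to $u$. Other words never occur in $W(t)$. So passing a test is expressed by a next-free safety formula.

Conversely, suppose the BPs agree on all tests. As in Lemma 3, $W$ has the same law in both. Let $L$ be a next-free safety formula, and put $\mathit{Bad}:=\{u\in\Sigma^+\mid u\Sigma^\omega\cap L=\emptyset\}$. We have $u\in\mathit{Bad}$ if and only if $\natural(u)\in\mathit{Bad}$. So all traces of $t$ are in $L$ if and only if $W(t)\cap\mathit{Bad}=\emptyset$, and $L$ has the same probability in both BPs.

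Finally, let $L$ be any next-free formula, and let $t$ have no eventually constant trace. Call a node *fresh* if it is the root or its label differs from its parent's. By König's lemma, each fresh node has finitely many nearest fresh descendants. Apply König's lemma again, now to the tree of fresh nodes. It shows that the words $\natural(w)$, for $w$ a trace, are exactly the infinite words whose nonempty prefixes all lie in $W(t)$. Since $w\in L$ if and only if $\natural(w)\in L$, the event that all traces are in $L$ is almost surely a fixed coanalytic condition on $W$. ∎

Let $\widetilde{\mathcal B}$ be obtained from $\mathcal B$ by recording the parity of the depth in all types and labels. Its alphabet is $\Sigma\times\{0,1\}$. Adjacent nodes have different labels, so $\widetilde{\mathcal B}$ is divergence-free and its set $W$ is an annotated copy of $\mathit{Pre}$. By Lemma 3,

$$
\mathcal B,\mathcal B'\text{ are LTL equivalent}\iff\widetilde{\mathcal B},\widetilde{\mathcal B}'\text{ agree on all tests.}\tag{1}
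$$

## 4 Next-Free Safety Formulas

In this section we show that agreement on all tests is in ACKERMANN. Let $\Gamma$ be the disjoint union of the type sets of the two BPs, with start types $X_0$ and $X_0'$. For a test $U$, let $x(U)\in[0,1]^\Gamma$ be the vector whose $X$-entry is the probability that an $X$-tree passes $U$.

An *exit* of an $X$-tree is a node whose label is not $\ell(X)$ but whose proper ancestors all have label $\ell(X)$. There may be infinitely many exits. Define $\Phi:[0,1]^\Gamma\to[0,1]^\Gamma$ by

$$
\Phi(z)_X:=\mathbb E_X\Big[\prod_{v\text{ exit}}z_{\mathrm{type}(v)}\Big].
$$

Write $u^{-1}U:=\{v\in\Sigma^+\mid uv\in U\}$. If the root of $t$ has label $a$, then $W(t)=\{a\}\cup\bigcup_{v\text{ exit}}aW(t_v)$, where $t_v$ is the subtree at $v$. Given the exits and their types, these subtrees are independent. Hence, for $a=\ell(X)$,

$$
x(U)_X=\begin{cases}0&\text{if }a\in U,\\ \Phi\big(x(a^{-1}U)\big)_X&\text{otherwise,}\end{cases}
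\qquad\text{and}\qquad x(\emptyset)=\vec 1.\tag{2}
$$

The map $\Phi$ need not be polynomial, or even continuous. Suppose $\ell(X)\ne\ell(Y)$. The rules $X\overset{1/2}{\hookrightarrow}XX$ and $X\overset{1/2}{\hookrightarrow}Y$ give $\Phi(z)_X=1-\sqrt{1-z_Y}$. The rule $X\overset{1}{\hookrightarrow}XY$ gives the indicator of $z_Y=1$. However, such singularities occur only between faces of the cube.

A *face* of the cube is a product of sets from $\{\{0\},(0,1),\{1\}\}$. Call a map from the cube to itself *tame* if its restriction to each face is analytic and takes values in a single face. Tame maps are closed under composition. They remain tame when some components are replaced by constants in $[0,1]$.

**Lemma 5.** *The map $\Phi$ is tame. Its graph is defined by a first-order formula with rational constants that is computable in polynomial time.*

*Proof.* Fix a face. Let $\Gamma_0$ and $\Gamma_*$ be the sets of coordinates that range over $\{0\}$ and $(0,1)$, respectively. Let $N_Y\in\mathbb N_0\cup\{\infty\}$ count the exits of type $Y$. On the face,

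$$
\Phi(z)_X=\sum_{k\in\mathbb N_0^{\Gamma_*}}\Pr\big[N_Y=0\text{ for }Y\in\Gamma_0,\ N_Y=k_Y\text{ for }Y\in\Gamma_*\big]\prod_{Y\in\Gamma_*}z_Y^{k_Y}.
$$

The coefficients are nonnegative and sum to at most $1$, so the series is analytic on the face. It is identically $0$ if all coefficients vanish, and identically $1$ if the constant coefficient is $1$. Otherwise all its values lie in $(0,1)$. So $\Phi$ is tame.

For fixed $z$ consider the system

$$
y_X=\sum_{X\overset{p}{\hookrightarrow}X_1\cdots X_k}p\prod_{i:\,\ell(X_i)=\ell(X)}y_{X_i}\prod_{i:\,\ell(X_i)\ne\ell(X)}z_{X_i}\qquad(X\in\Gamma).
$$

Its right-hand side is monotone and continuous. The $j$th iterate from $\vec1$ is the expected product over the exits of depth at most $j$. These iterates decrease to $\Phi(z)$. So $\Phi(z)$ is the greatest solution in $[0,1]^\Gamma$, which is a first-order property. ∎

The next lemma takes the place of Hilbert's basis theorem.

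**Lemma 6.** *There is a primitive recursive $r$ with the following property. Let $g_0,\dots,g_{m-1}:[0,1]^n\to\mathbb R$ be analytic on each face, and let $g_i$ have complexity at most $s(i+1)$. Suppose there are points $z_i$ such that $g_i(z_i)\ne0$ and $g_j(z_i)=0$ for all $j<i$. Then $m\le F_\omega(r(s))$.*

We prove Lemma 6 in Appendix A. On each cell within a face, $g_i$ either vanishes identically or has a zero set of smaller dimension. This yields a lexicographic ranking of the common zero sets. The bound does not depend on the real constants in the $g_i$. This matters below, where the constants come from arbitrarily large parts of a test.

**Proposition 7.** *Deciding whether two BPs agree on all tests is in ACKERMANN.*

*Proof.* Suppose they disagree on a test $U$, chosen with $\sum_{u\in U}|u|$ minimal. Let $a_1\cdots a_m$ be a longest word in $U$. For $0\le i<m$ and any test $V$, put

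$$
U_i:=(a_1\cdots a_i)^{-1}U\ne\emptyset,\qquad U[i,V]:=(U\setminus a_1\cdots a_i\Sigma^+)\cup a_1\cdots a_iV.
$$

For $1\le k<m$ define a tame map $\Psi_k$ by

$$
\Psi_k(z)_X:=\begin{cases}\Phi(z)_X&\text{if }\ell(X)=a_k\text{ and }a_k\notin U_{k-1},\\ x(U_{k-1})_X&\text{otherwise.}\end{cases}
$$

For $k\le i$, the tests $(a_1\cdots a_{k-1})^{-1}U[i,V]$ and $U_{k-1}$ differ only within $a_k\Sigma^+$. So applying (2) repeatedly gives

$$
x(U[i,V])=(\Psi_1\circ\dots\circ\Psi_i)(x(V)).
$$

Let $g_i$ be the $X_0$-component of $\Psi_1\circ\dots\circ\Psi_i$ minus its $X_0'$-component, and let $z_i:=x(U_i)$. By Lemma 5, $g_i$ is analytic on each face and has complexity at most $s(i+1)$, for some $s$ polynomial in the input size.

As $U[i,U_i]=U$, we have $g_i(z_i)\ne0$. For $j<i$, the test $U[j,U_i]$ has smaller total length than $U$, since each inserted word $a_1\cdots a_jv$ corresponds to a longer removed word $a_1\cdots a_iv$. By minimality, $g_j(z_i)=0$. Lemma 6 now yields $m\le F_\omega(r(s))$.

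So it suffices to examine the tests whose words obey this length bound. For each of them, (2) and Lemma 5 express $x(U)_{X_0}=x(U)_{X_0'}$ as a sentence over the reals with rational constants. Such sentences are decidable in elementary time [BPR06]. ∎

## 5 LTL

For the lower bound we make the difference between two BPs carry out a computation. A *quadratic automaton* consists of a vector $v(\varepsilon)\in\mathbb Z^d$ and maps $p_1,\dots,p_r:\mathbb R^d\to\mathbb R^d$ whose components are homogeneous quadratic polynomials with integer coefficients. For words over $\{1,\dots,r\}$ put $v(jw):=p_j(v(w))$. The *output* on $w$ is the first entry $v(w)_1$.

**Lemma 8.** *Given a quadratic automaton, one can compute in polynomial time BPs $\mathcal B^+,\mathcal B^-$ over $\Sigma=\{0,1\}$ such that $\delta(L):=\mathbb P_{\mathcal B^+}(L)-\mathbb P_{\mathcal B^-}(L)$ has the following properties.*

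1. *For every Borel $L$, the number $\delta(L)$ is $0$ or a positive multiple of an output.*
2. *For every $w$ there is an LTL formula $\varphi$ such that $\delta(\varphi)$ is a positive multiple of $v(w)_1$.*

The main obstacle is property 1. If the branches spelled out input words, a specification could admit several words at once, and the quadratic maps would mix their values. We therefore let the *specification* choose the word. All traces have the form $0^\omega$ or $0^k1^{j+1}0^\omega$, and the $k$th input letter is the least $j$ for which the latter trace is forbidden. Membership in $L$ is Boolean, so polynomials can select this letter.

*Proof.* We use the following types:

- $O$, with label $0$ and the rule $O\hookrightarrow O$.
- $Y_0,\dots,Y_r$, with label $1$ and the rules $Y_0\hookrightarrow O$ and $Y_j\hookrightarrow Y_{j-1}$. The only trace of a $Y_j$-tree is $1^{j+1}0^\omega$.
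- $X_i^+$ and $X_i^-$ for $1\le i\le d$, with label $0$.

View the types as commuting variables. Put $\sigma_j:=(1-Y_j)Y_0\cdots Y_{j-1}$ and

$$
q_i:=O\cdot\Big(\sigma_0\,v(\varepsilon)_i+\sum_{j=1}^r\sigma_j\,p_j(X^+-X^-)_i\Big).
$$

Write $q_i=q_i^+-q_i^-$ by separating the monomials with positive and negative coefficients. All $\sigma_j$ vanish when every variable is $1$, so $q_i^+$ and $q_i^-$ have the same coefficient sum $N_i$. With $N:=1+\max_iN_i$, put

$$
f_i^\pm:=\frac{q_i^\pm+(N-N_i)\,O}{N}.
$$

This polynomial has nonnegative coefficients that sum to $1$, and no constant term. Its monomials, with their coefficients as probabilities, are the rules of $X_i^\pm$. The start type of $\mathcal B^\pm$ is $X_1^\pm$.

Fix $L$. Every rule of $X_1^\pm$ contains $O$, so if $0^\omega\notin L$ then both probabilities are $0$. Assume $0^\omega\in L$. For each type $T$ put $x^{(k)}_T:=\mathbb P_T(\{w\mid 0^kw\in L\})$, and let $\Delta_k\in\mathbb R^d$ have the entries $x^{(k)}_{X_i^+}-x^{(k)}_{X_i^-}$. Then $\delta(L)=(\Delta_0)_1$. By independence of subtrees,

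$$
x^{(k-1)}_{X_i^\pm}=f_i^\pm(x^{(k)}).
$$

Moreover, $x^{(k)}_O=1$, and $x^{(k)}_{Y_j}$ is the indicator of $0^k1^{j+1}0^\omega\in L$.

For $k\ge1$ let $j_k$ be the least $j\in\{0,\dots,r\}$ with $0^k1^{j+1}0^\omega\notin L$, if there is one. Then $\sigma_j(x^{(k)})$ is $1$ for $j=j_k$ and $0$ otherwise. Hence

$$
N\Delta_{k-1}=\begin{cases}0&\text{if $j_k$ is undefined,}\\ v(\varepsilon)&\text{if }j_k=0,\\ p_{j_k}(\Delta_k)&\text{if }j_k\ge1.\end{cases}
$$

Suppose $j_1,\dots,j_m\ge1$, where $m\ge0$. If $j_{m+1}$ is undefined, then $\Delta_0=0$. If $j_{m+1}=0$, then by homogeneity $\Delta_0$ is a positive multiple of $v(j_1\cdots j_m)$.

In the remaining case $j_k\ge1$ for all $k$. Then $\delta(L\cup0^m\Sigma^\omega)=0$ for all $m\ge1$, by the "undefined" case. These languages decrease to $L$, so $\delta(L)=0$. This proves property 1.

For property 2, let $w=j_1\cdots j_m$ and $j_{m+1}:=0$. Take a formula that excludes exactly the words $0^k1^{j_k+1}0^\omega$ for $1\le k\le m+1$. ∎

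We can now prove the main result.

**Theorem 9.** *LTL equivalence of BPs is ACKERMANN-complete. It is ACKERMANN-hard already for two labels.*

*Proof.* Membership follows from (1) and Proposition 7.

A *reset machine* has finitely many control states, and counters over $\mathbb N_0$ that are initially $0$. Each transition increments, decrements or resets a counter, and a decrement is blocked at $0$. Reachability of a control state is ACKERMANN-hard [Sch10, Sch16].

Following [BDSW17], we encode the machine as a quadratic automaton whose letters are the transitions. It has a coordinate $u$, a coordinate for each counter, and a coordinate $e_q$ for each control state $q$. Initially, $u$ and the coordinate of the initial state are $1$, and all others are $0$. A transition from $q$ to $q'$ acts as follows.

- $u$ becomes $u^2$, so it stays $1$.
- A counter $c$ becomes $u(c+u)$, $u(c-u)$, $0$ or $uc$, according as it is incremented, decremented, reset or untouched.
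- $e_{q'}$ becomes $e_qc$ if the transition decrements $c$, and $e_qu$ otherwise. All other state coordinates become $0$.

Along a run, exactly the coordinate of the current state is nonzero among the $e_q$. After the first illegal step all $e_q$ are $0$ forever. Use the coordinate of the target state as the output. By Lemma 8, the target is unreachable if and only if $\mathcal B^+$ and $\mathcal B^-$ are LTL equivalent. ∎

**Theorem 10.** *Next-free safety equivalence of BPs is ACKERMANN-complete. So is next-free equivalence of divergence-free BPs.*

*Proof.* By Lemma 4, both problems amount to agreement on all tests. Membership is Proposition 7. Hardness follows from Theorem 9 and (1). ∎

**Corollary 11.** *No primitive recursive function of the input size bounds the length of a shortest formula that distinguishes two LTL-inequivalent BPs.*

*Proof.* Translate $\varphi$ into a deterministic parity automaton. Then $\mathbb P_{\mathcal B}(\varphi)$ is an entry of the least solution of a polynomial system computable in elementary time [CDK12, Theorem 15]. So one can check in elementary time whether $\varphi$ distinguishes two BPs. A primitive recursive bound would make LTL equivalence primitive recursive, contradicting Theorem 9. ∎

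**Theorem 12.** *Refinement of BPs is undecidable.*

*Proof.* Given a probabilistic automaton $\mathcal P$, let $D$ be a common denominator of its transition probabilities. Use a coordinate $u$ as above, and a row vector $\pi$ that initially indicates $q_0$ and becomes $uD\pi T_a$ on letter $a$. An output coordinate holds the sum of $\pi$ over the non-accepting states minus its sum over the accepting states. The output on the reverse of $w$ is $D^{|w|}(1-2\mathcal P(w))$. By Lemma 8, $\mathcal B^+$ refines $\mathcal B^-$ if and only if $\mathcal P(w)\le\frac12$ for all $w$. ∎

## 6 Qualitative and Next-Free Equivalence

A BP can run a probabilistic automaton on all input words at once, one word per branch. We use this to turn the acceptance threshold into a survival threshold.

**Lemma 13.** *Given a probabilistic automaton $\mathcal P$, one can compute BPs $\mathcal B,\mathcal B'$ that differ only in their probabilities and satisfy the following.*

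1. *If $\mathcal P(w)\le\frac12$ for some $w$, then some LTL formula has probability $1$ in $\mathcal B$ and $0$ in $\mathcal B'$.*
2. *Otherwise, the same ω-regular languages have probability $1$ in both BPs, and the same have probability $0$.*

*Proof.* Let $A\ne\emptyset$ be the input alphabet, and put $\Sigma:=A\cup\{\#\}$. The types are pairs $(q,b)$ of a state and a letter $b\in\Sigma$, with label $b$. The start type is $(q_0,\#)$. For each $a\in A$, a node of type $(q,b)$ has one child $(q_a,a)$, with $q_a$ drawn from $T_a(q,\cdot)$. With probability $\theta(q)$ it has two further children, both of type $(q_0,\#)$. All these choices are independent. In $\mathcal B$ we take $\theta(q)=\frac23$ for accepting $q$ and $\theta(q)=\frac13$ otherwise. In $\mathcal B'$ we take $\theta(q)=\frac23$ throughout.

A $\#$-node has exactly one descendant along each $w\in A^*$. That descendant has $0$ or $2$ children labelled $\#$. Their expected number is $\frac23(1+\mathcal P(w))$ in $\mathcal B$ and $\frac43$ in $\mathcal B'$.

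(1) Let $\varphi$ say that no suffix equals $(\#w)^\omega$. Below a $\#$-node, the $\#$-nodes along $(\#w)^\omega$ form a Galton–Watson process. In $\mathcal B$ it dies out almost surely. There are countably many nodes, so $\mathbb P_{\mathcal B}(\varphi)=1$. In $\mathcal B'$ it survives with positive probability. Fix $a\in A$. Almost surely, infinitely many nodes on the branch $\#a^\omega$ have $\#$-children, and the subtrees of these children are independent. So $\mathbb P_{\mathcal B'}(\varphi)=0$.

(2) We claim that in both BPs every ultimately periodic word in $\ell(X)\Sigma^\omega$ is a trace of an $X$-tree with positive probability. Indeed, each finite prefix occurs with positive probability, and a tail in $A^\omega$ then occurs surely. A tail $(\#w_1\cdots\#w_k)^\omega$ corresponds to a Galton–Watson process whose mean is a product of $k$ numbers greater than $1$.

Every nonempty ω-regular language contains an ultimately periodic word. Hence, in both BPs, an ω-regular $L$ satisfies $\mathbb P_X(L)=1$ if and only if $\ell(X)\Sigma^\omega\subseteq L$.

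For probability $0$ we apply [CDK12, Propositions 9 and 14] to the product with a deterministic parity automaton for $L$. They show that $L$ has positive probability if and only if the rules can generate a finite tree prefix in which every leaf satisfies $\mathbb P_X(\{w\mid uw\in L\})=1$. Here $X$ is the type of the leaf and $u$ is the label sequence of its proper ancestors. By the previous paragraph, this condition is the same in both BPs. ∎

**Theorem 14.** *Almost-sure equivalence, null equivalence and next-free equivalence of BPs are undecidable.*

*Proof.* Lemma 13 gives the first two claims.

For a BP $\mathcal C$, obtain $\mathcal C^\star$ from $\widetilde{\mathcal C}$ by adding a new start type $R$ with a fresh label $\star$ and the rule $R\hookrightarrow RZ$, where $Z$ is the old start type. A $\mathcal C^\star$-tree has the trace $\star^\omega$. For each $k\ge1$ it also has the traces of an independent $\widetilde{\mathcal C}$-tree, prefixed by $\star^k$.

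For next-free $\psi$ consider the ω-regular language $L_\psi:=\{w\mid\star\widetilde w\models\psi\}$, where $\widetilde w$ is $w$ annotated with parities. The formula $\psi$ cannot detect $k$. So $\mathbb P_{\mathcal C^\star}(\psi)=1$ if $\star^\omega\models\psi$ and $\mathbb P_{\mathcal C}(L_\psi)=1$, and $\mathbb P_{\mathcal C^\star}(\psi)=0$ otherwise. In case 2 of Lemma 13, therefore, $\mathcal B^\star$ and $\mathcal B'^\star$ are next-free equivalent.

In case 1, let $\varphi$ be the distinguishing formula. Let $\mathit{ev}$ and $\mathit{od}$ be the disjunctions of the letters of even and odd parity. Obtain $\widetilde\varphi$ from $\varphi$ by replacing each letter $b$ with $(b,0)\vee(b,1)$ and, recursively, each $\mathsf X\chi$ with

$$
\big(\mathit{ev}\wedge(\mathit{ev}\,\mathsf U\,(\mathit{od}\wedge\chi))\big)\vee\big(\mathit{od}\wedge(\mathit{od}\,\mathsf U\,(\mathit{ev}\wedge\chi))\big).
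$$

The next-free formula $\psi:=\mathsf G{\star}\vee({\star}\,\mathsf U\,(\neg{\star}\wedge\widetilde\varphi))$ holds on $\star^\omega$ and satisfies $L_\psi=\varphi$. So it has probability $1$ in $\mathcal B^\star$ and $0$ in $\mathcal B'^\star$. ∎

## 7 Visible Types

The proof of Lemma 13 hides the automaton state from the specification. In this section both BPs have *visible types*, as in [KSW21]: they share the type set $\Gamma=\Sigma$, and $\ell$ is the identity.

If their start types or the reachable parts of their successor graphs differ, then some finite prefix is possible in only one of them, and they are not almost-sure equivalent. So assume that they have the same start type and the same successor graph $G$, and that all types are reachable. A *component* is a strongly connected component of $G$ that contains an edge.

Let $M_{X,Y}$ be the expected number of $Y$-children of an $X$-node in $\mathcal B$. The *weight* $M(c)$ of a walk $c$ is the product of these numbers over its edges. A (simple) cycle is *light* if its weight is less than $1$. A *loop set at $X$* is a nonempty set $C$ of walks from $X$ to $X$ of a common positive length, and $M(C):=\sum_{c\in C}M(c)$. Define $M'$ likewise for $\mathcal B'$.

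A *pattern* over a component $S$ is a finite strongly connected graph $H$ with at least one edge, together with a graph homomorphism $\pi:H\to S$ that is injective on the successors of each vertex. Strongly connected subgraphs of $S$ with an edge are patterns; we simply call them *subgraphs*. Closed walks are also patterns, with $H$ a cycle.

The process $\mathcal B_H$ has the vertices of $H$ as types. A vertex $h$ uses the rules of $\pi(h)$. Each child $Y$ is replaced by the successor of $h$ in $\pi^{-1}(Y)$, or deleted if there is none, so right-hand sides may become empty. The mean matrix $M_H$ has entry $M_{\pi(h),\pi(h')}$ on each edge $(h,h')$. We say that, in $\mathcal B$, the pattern $H$

- *survives* if $\mathcal B_H$ generates an infinite tree with positive probability;
- is *supercritical* if $M_H$ has spectral radius greater than $1$;
- is *linear* if every rule of $\mathcal B_H$ has exactly one child, in which case $M_H$ is stochastic.

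By [KSW21, Section 3.1], a pattern survives if and only if it is supercritical or linear, and this can be decided in NC.

**Lemma 15.**

1. *If the same patterns survive in $\mathcal B$ and $\mathcal B'$, they are almost-sure equivalent.*
2. *If they are almost-sure equivalent, then the same subgraphs and the same closed walks survive in both.*
3. *If they are almost-sure equivalent, then $\log M(C)\cdot\log M'(C)\ge0$ for every loop set $C$.*

The proof is in Appendix B. Part 3 only compares weights with $1$. The key lemma of this section derives equality of weights from it.

**Lemma 16.** *Let $\mathcal B,\mathcal B'$ have visible types and be almost-sure equivalent. Let $S$ be a component that, in $\mathcal B$, is supercritical and has a light cycle. Then $M(c)=M'(c)$ for all closed walks $c$ in $S$.*

*Proof.* The assumptions imply that $S$ is not a single cycle. So some $X\in S$ has two successors in $S$, and there are distinct closed walks $c_1,c_2$ at $X$ of equal length.

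For loop sets at $X$ put $z(C):=(\log M(C),\log M'(C))$. Concatenating loop sets adds these vectors. By Lemma 15(3), scaling and continuity, no nonnegative linear combination of them has coordinates of strictly opposite signs.

As $S$ is supercritical, some loop set has $z(C_1)=(\alpha,\alpha')$ with $\alpha>0$. Iterating the light cycle gives one with $z(C_2)=(\gamma,\gamma')$ and $\gamma<0$. For any two such loop sets,

$$
\frac{z(C_1)}{\alpha}+\frac{z(C_2)}{|\gamma|}=\Big(0,\ \frac{\alpha'}{\alpha}-\frac{\gamma'}{\gamma}\Big).
$$

The second coordinate must vanish, since otherwise a small change of the first coefficient would produce opposite signs. So all $z(C)$ with nonzero first coordinate lie on one line through the origin, of slope $t$ say. Adding $z(C_1)$ shows that the remaining $z(C)$ lie on it too. Thus $M'(C)=M(C)^t$ for all loop sets at $X$.

Applying this to $\{c_1\}$, $\{c_2\}$ and $\{c_1,c_2\}$ gives

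$$
M(c_1)^t+M(c_2)^t=(M(c_1)+M(c_2))^t,
$$

which forces $t=1$. For an arbitrary closed walk $c$ in $S$, choose walks $u$ from $X$ to its starting point and $v$ back. Both $ucv$ and $uv$ have equal weights in the two BPs, hence so does $c$. ∎

For example, consider $X\overset{p}{\hookrightarrow}XY$, $X\overset{1-p}{\hookrightarrow}Y$ and $Y\overset{1}{\hookrightarrow}XX$, with $0<p<1$. The LTL formulas that hold almost surely determine $p$.

**Theorem 17.** *Let $\mathcal B,\mathcal B'$ have visible types, the same start type and the same successor graph, with all types reachable. They are almost-sure equivalent if and only if every component $S$ satisfies at least one of the following.*

- (a) *$S$ survives in neither BP.*
- (b) *$S$ is linear in both BPs.*
- (c) *$S$ has no light cycle in either BP, and the same closed walks in $S$ survive in both.*
- (d) *Every cycle in $S$ has the same weight in both BPs, and the same subgraphs of $S$ are linear in both.*

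**Theorem 18.** *Almost-sure equivalence of BPs with visible types is coNP-complete.*

Both theorems are proved in Appendix B. The hardness comes from the borderline case in (d): a linear subgraph must retain exactly one child from every rule.

## 8 Conclusions

We have shown that LTL equivalence of BPs is ACKERMANN-complete, far above its complexity for transition systems and for Markov chains. The same holds for next-free equivalence when it is restricted to safety formulas or to divergence-free BPs. Unrestricted next-free equivalence is undecidable, because a divergent branch can spawn infinitely many independent copies of a process and so expose exactly its almost-sure properties. Almost-sure equivalence is undecidable with hidden types and coNP-complete with visible ones.

Our ACKERMANN lower bound also uses hidden types. For BPs with visible types we leave open the exact complexity of LTL equivalence and the decidability of null equivalence.

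## A Proof of Lemma 6

For $0\le i\le m$ we construct a finite family $\mathcal C_i$ of cells, each contained in a face, whose union is the common zero set of $g_0,\dots,g_{i-1}$. Let $\mathcal C_0$ consist of the $3^n$ faces. To obtain $\mathcal C_{i+1}$, keep each cell of $\mathcal C_i$ on which $g_i$ vanishes identically. Replace every other cell $C$ by the cells that Lemma 2 provides for $C\cap g_i^{-1}(0)$.

On a replaced cell $C$, the function $g_i$ is analytic and not identically zero. As $C$ is connected, the zero set has empty interior in $C$. So all cells that replace $C$ have smaller dimension than $C$. At least one cell is replaced, namely one containing $z_i$.

Let $c_i\in\mathbb N_0^{n+1}$ list the numbers of cells in $\mathcal C_i$ of dimensions $n,n-1,\dots,0$. Considering the largest dimension of a replaced cell shows that $c_0>c_1>\dots>c_m$ lexicographically.

Let $b_i$ be a common bound on $|\mathcal C_i|$, the complexities of its cells, and $s(i+1)$. We can take $b_0$ primitive recursive in $s$. By Lemma 2 we can take $b_{i+1}=F_\kappa(b_i)$ for an absolute constant $\kappa$. So the entries of $c_i$ are at most $F_\kappa^i(b_0)$.

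Consider any lexicographically decreasing sequence $e_0>\dots>e_{l-1}$ in $\mathbb N_0^d$ in which the entries of $e_i$ are at most $F_\kappa^i(b)$. We claim that

$$
F_\kappa^l(b)\le F_{\kappa+d}(b).
$$

For $d=0$ this holds because $l\le1$. In dimension $d+1$, the sequence splits into at most $b+1$ blocks on which the first coordinate is constant. By induction, passing through one block raises the current bound $b'$ to at most $F_{\kappa+d}(b')$. Hence $F_\kappa^l(b)\le F_{\kappa+d}^{b+1}(b)=F_{\kappa+d+1}(b)$, as claimed.

It follows that $m\le F_{\kappa+n+1}(b_0)\le F_\omega(b_0+\kappa+s)$. ∎

## B Proofs of Section 7

### B.1 Proof of Lemma 15

(1) Take the product of each BP with a deterministic parity automaton for the formula, where a run is accepting if the highest priority seen infinitely often is even. The two products have the same graph. For a product type $h$, let $H_h$ be its strongly connected component among the types of priority at most that of $h$.

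By [CDK12, Proposition 9 and Lemma 11], the formula has probability less than $1$ if and only if there is a reachable $h$ of odd priority from which, with positive probability, some branch stays in $H_h$ forever. The automaton is deterministic, so every $H_h$ that contains an edge is a pattern. The condition says that one of these patterns survives.

(2) LTL can express "some suffix is a walk in the subgraph $H$", and also "some suffix repeats the closed walk $c$ forever". All types are reachable and a tree has countably many nodes. So, with positive probability, some branch has such a property if and only if the corresponding pattern survives. Apply almost-sure equivalence to the negations of these properties.

(3) By symmetry, suppose $M(C)>1>M'(C)$, where the walks in $C$ have $k$ edges. Let $K_m$ be the set of walks with $m$ edges that occur as factors of infinite concatenations of members of $C$. Each consists of fewer than $k$ edges, then a concatenation of members of $C$, and then fewer than $k$ edges. So the total weight $M'(K_m)$ is $O(M'(C)^{m/k})$. Fix $m\ge1$ with $M'(K_m)<1$.

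Let $\psi$ be an LTL formula saying that from some position on, every factor with $m$ edges lies in $K_m$. In $\mathcal B'$, consider the paths of $jm$ edges below a given node that are concatenations of members of $K_m$. Their expected number is at most $M'(K_m)^j$, which tends to $0$. Hence $\mathbb P_{\mathcal B'}(\neg\psi)=1$.

In $\mathcal B$, following the walks in $C$ gives a Galton–Watson process of mean $M(C)>1$. So with positive probability some branch satisfies $\psi$. This contradicts almost-sure equivalence. ∎

### B.2 Proof of Theorem 17

Note first that if all cycles in $S$ have the same weight in both BPs, then so do all closed walks. For each pattern $H$ over $S$, the matrices $M_H^k$ and $(M'_H)^k$ then have equal traces for all $k$. So $M_H$ and $M'_H$ have the same spectral radius.

*Sufficiency.* By Lemma 15(1) it suffices to show that each pattern $H$ over $S$ survives in both BPs or in neither.

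(a) Survival of $H$ would imply survival of $S$.

(b) In both BPs the mean matrix of $H$ is substochastic, so $H$ is not supercritical. It is linear if and only if, for every vertex $h$, the map $\pi$ sends the successors of $h$ onto the successors of $\pi(h)$ in $S$. This condition does not depend on the BP.

(c) If $H$ is a cycle, it is a closed walk and the assumption applies. Otherwise $H$ properly contains a cycle, whose weight is at least $1$. The spectral radius of an irreducible nonnegative matrix strictly decreases when a positive entry is decreased. So $H$ is supercritical in both BPs.

(d) The spectral radii agree. By symmetry it remains to show that if $H$ is linear in $\mathcal B$, then it is linear in $\mathcal B'$. Let $D_h$ be the image under $\pi$ of the successors of $h$. Linearity means that, for every $h$, each rule of $\pi(h)$ contains exactly one occurrence of a type in $D_h$.

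Fix $h$. For each $Y\in\pi(H)$ choose $h_Y\in\pi^{-1}(Y)$ at minimal distance to $h$; in particular $h_{\pi(h)}=h$. Consider the graph on $\pi(H)$ in which $Y$ has the successor set $D_{h_Y}$. Every $Y\ne\pi(h)$ has a successor $Z$ such that $h_Z$ is closer to $h$ than $h_Y$ is. So every vertex reaches $\pi(h)$.

The part reachable from $\pi(h)$ is therefore a strongly connected subgraph of $S$. It is linear in $\mathcal B$, hence in $\mathcal B'$. Thus each rule of $\pi(h)$ in $\mathcal B'$ contains exactly one occurrence of a type in $D_h$. As $h$ was arbitrary, $H$ is linear in $\mathcal B'$.

*Necessity.* Let the BPs be almost-sure equivalent, and suppose (a) and (b) fail for $S$. By Lemma 15(2), $S$ survives in both BPs. So it is supercritical in at least one.

Suppose that in one of the BPs, $S$ is supercritical and has a light cycle. By Lemma 16 the cycle weights agree, so the same subgraphs are supercritical. By Lemma 15(2) the same subgraphs survive. The linear subgraphs are the surviving ones that are not supercritical, so (d) holds.

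Otherwise we may assume that, in $\mathcal B$, the component $S$ is supercritical and has no light cycle. If it has no light cycle in $\mathcal B'$ either, then (c) holds by Lemma 15(2).

In the remaining case $S$ has a light cycle in $\mathcal B'$. Then it is not supercritical there, so it is linear. A linear component with a light cycle is not a single cycle. Hence there are three distinct closed walks of equal length at some type of $S$. By linearity their $M'$-weights sum to at most $1$. Two of them form a loop set $C$ with $M'(C)<1$ and $M(C)\ge2$, contradicting Lemma 15(3). ∎

### B.3 Proof of Theorem 18

*Membership.* Start types and reachable graphs can be compared in polynomial time. If they agree, inequivalence is certified by a component $S$ together with evidence that (a)–(d) all fail. Conditions (a) and (b) can be checked directly. Failure of (d) is witnessed by a cycle or a subgraph. Failure of (c) is witnessed by a light cycle or by a closed walk that survives in only one BP. It remains to bound the length of this walk when there are no light cycles.

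Call an edge $(X,Y)$ *sure* if every rule of $X$ contains $Y$ exactly once. A closed walk survives if and only if its weight exceeds $1$ or all its edges are sure. Suppose $c$ survives in $\mathcal B'$ but not in $\mathcal B$, and decompose $c$ into cycles. All of them have $M$-weight $1$.

Select one of these cycles that contains an edge which is not sure in $\mathcal B$. If $M'(c)>1$, also select one of $M'$-weight greater than $1$, and connect the two using at most $|S|$ further cycles of the decomposition. The selected cycles combine into a closed walk with at most $|S|(|S|+2)$ edges. In $\mathcal B$ it has weight $1$ and an edge that is not sure. In $\mathcal B'$ it has weight greater than $1$ or only sure edges. So it survives only in $\mathcal B'$.

*Hardness.* Given $m\ge1$ distinct three-element sets of variables, called clauses, it is NP-complete to decide whether some set $T$ of variables meets every clause exactly once [Sch78]. Take as types the variables that occur, a start type $X$ and a type $D$. Both BPs have the rule $D\hookrightarrow D$, and the rule $Y\hookrightarrow X$ for each variable $Y$. Writing each clause $c$ as a word of length three, the rules of $X$ are

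$$
\mathcal B:\ \ X\overset{1/m}{\hookrightarrow}Dc\ \text{ for each }c,\qquad\qquad
\mathcal B':\ \ X\overset{1/(2m)}{\hookrightarrow}Dcc\ \text{ for each }c,\quad X\overset{1/2}{\hookrightarrow}D.
$$

Then $M=M'$. The component $\{D\}$ satisfies (b). Each subgraph of the other component consists of $X$ and a nonempty set $T$ of variables. It is never linear in $\mathcal B'$, because of the rule $X\hookrightarrow D$. It is linear in $\mathcal B$ if and only if $T$ meets every clause exactly once.

If no such $T$ exists, then (d) holds and the BPs are almost-sure equivalent. If one exists, its subgraph has spectral radius $1$ in both BPs and survives only in $\mathcal B$. By Lemma 15(2) the BPs are then not almost-sure equivalent. ∎
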